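# SHARP BOUNDS FOR THE STABLE SET AND SET PACKING PROBLEMS WITH BOUNDED CLAWS AND BOUNDED DEGREES

Claude

*Autonomous unpublished manuscript*

Fix an integer $s\ge2$ and let $p$ be a large constant. For weighted graphs with no $(p+1)$-claw and degrees at most $p^{s/(s-1)}/\log p$, we show that the largest fraction of the optimal stable set weight obtainable in randomized polynomial time is $(4s+o(1))/p$ as $p\to\infty$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The same holds for set packing with column sums at most $p$ and row sums at most $p^{1/(s-1)}/\log p$.

## 1. Introduction

A set of vertices is *stable* if no two of its members are adjacent. The *stable set problem* asks for the heaviest such set in a graph with positive vertex weights. A *$(p+1)$-claw* is a vertex together with $p+1$ pairwise nonadjacent neighbors. The *set packing problem* asks for the heaviest collection of columns of a zero-one matrix whose supports are disjoint. It is the stable set problem in the *derived graph*, which joins two columns when their supports meet. If all column sums are at most $p$, this graph has no $(p+1)$-claw.

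We call a factor $\alpha$ *attainable* on a class of instances if some randomized polynomial-time algorithm returns, with probability at least $2/3$, a solution of weight at least $\alpha$ times the optimum. The parameters that define the class are treated as constants.

Hochbaum [8] attained the factor $1/p$ on graphs with no $(p+1)$-claw. She also attained $2/k$ on graphs that have maximum degree $k$ or come with a $k$-coloring, and observed that neither bound implies the other. We ask how far these bounds can be improved when the two hypotheses hold together.

Each hypothesis alone is now well understood. With a given $k$-coloring, $2/k$ is optimal under the Unique Games Conjecture [6]. Under the same conjecture, the answer for maximum degree $k$ is $(\log^2k)/k$, up to powers of $\log\log k$ [2, 3]. For claws, Berman [4] attained about $2/p$, and factors above $(4+o(1))/p$ were shown to be hard in [10, 12]. Two recent papers [9, 16] attain $(4-o(1))/p$, and [9] shows that the constant 4 is optimal for set packing as well.

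We show that the constant changes when the degree is a power of $p$, and we determine it for infinitely many exponents. Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the best attainable factors are as follows, up to a multiplier $1+o(1)$ as $p\to\infty$.

| Maximum degree, with no $(p+1)$-claw | Maximum row sum, with column sums $\le p$ | Best factor |
|---|---|---|
| unrestricted | unrestricted | $4/p$ (known) |
| $p^2/\log p$ | $p/\log p$ | $8/p$ |
| $p^{3/2}/\log p$ | $p^{1/2}/\log p$ | $12/p$ |
| $p^{s/(s-1)}/\log p$ | $p^{1/(s-1)}/\log p$ | $4s/p$ |

Sections 2 to 4 contain the hardness results. For real $\sigma>1$ put
$$c(\sigma)=\min\left\{\frac{t^2}{t-\sigma}:\ t\text{ an integer},\ t>\sigma\right\}.$$
Since $t^2/(t-\sigma)=4\sigma+(t-2\sigma)^2/(t-\sigma)$, we have $4\sigma\le c(\sigma)\le4\sigma+\frac12$. We rule out the factor $(c(\sigma)+\varepsilon)/p$ at degree $p^{\sigma/(\sigma-1)}$ and, for $\sigma\ge2$, at row sum $p^{1/(\sigma-1)}$.

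The reductions start from a theorem of Minzer and Zheng [13]. They use the random sparsification of [10, 11] and the affine lines of Lee, Svensson and Thiery [11]. These tools give hardness $(8+\varepsilon)/p$ for set packing in [13], which corresponds to $\sigma=2$. What we add is control of the degrees and row sums at each exponent.

Sections 5 and 6 give the matching algorithm, which needs only a coloring and no degree bound. Alon [1] showed that easily colored neighborhoods force large stable sets, and Bansal, Gupta and Guruganesh [3] use this principle for rounding, with unspecified constants. To reach the exact constant we use the weighted Motzkin–Straus form [7, 14] as a potential. The idea of charging a chosen vertex for the edges inside its neighborhood, under an optimized potential, is taken from [15]. Our new step lets each chosen vertex share this charge with $s$ different groups of chosen vertices at once. The case $s=1$ would give the factor already known from [9, 16].

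## 2. Thinning the constraints

A *$t$-CSP* consists of variables that take labels from an alphabet of size $R$, and a list of constraints. Each constraint names $t$ distinct variables and lists the tuples of labels that satisfy it. The *value* is the largest fraction of the constraints satisfied by one assignment. We use the following result.

**Theorem** (Minzer and Zheng [13, Theorem 1.4]). *For every $t\ge2$, every $\beta>0$ and all sufficiently large $R$, it is NP-hard to distinguish $t$-CSPs of value at least $1-\beta$ from those of value at most $R^{-(t-1-\beta)}$.*

We need instances in which each variable occurs rarely and each constraint has few satisfying tuples.

**Lemma 1.** *Fix $\sigma>1$, an integer $t>\sigma$ and $0<\varepsilon<1$. There is $\beta>0$ such that the following holds for all large integers $D$, with $\rho=D^{1/(\sigma-1)}$ and $M=\rho^{1-\beta}$. Consider $t$-CSPs with at most $M$ labels, at most $M$ satisfying tuples per constraint, and at most $D$ constraints per variable. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm, given such a CSP and an integer $m$, distinguishes between the following cases:*

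(i) *some assignment satisfies at least $(1-\varepsilon)m$ constraints;*

(ii) *every assignment satisfies at most $am/D$ constraints, where $a=(1+\varepsilon)t/(t-\sigma)$.*

**Proof.** Take $\beta\le\varepsilon/30$ small and $R=\lfloor\rho^{1-3\beta}\rfloor$. Start from an instance of the theorem above with $n$ variables, and write $\varphi=R^{-(t-1-\beta)}$.

Call a constraint *loose* if it has more than $R^{1+2\beta}$ satisfying tuples. If the fraction of loose constraints exceeds $R^{-\beta}$, a uniformly random assignment satisfies an expected fraction greater than $R^{-\beta}R^{1+2\beta-t}=\varphi$. This decides the instance. Otherwise, make every loose constraint unsatisfiable. For large $D$ the value is now at least $1-2\beta$ or at most $\varphi$. Each constraint has at most $R^{1+2\beta}\le M$ satisfying tuples.

Let $f_v$ be the fraction of constraints containing the variable $v$, so that $\sum f_v=t$. Put $d=(1-\beta)D$ and $m=\lceil nD/\beta\rceil$. Build a new instance as follows.

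*Step 0:* Make $\lceil mf_v/d\rceil$ copies of each variable $v$.

*Step 1:* Independently $m$ times, draw a uniformly random constraint and replace each of its variables by an independent, uniformly random copy.

*Step 2:* Delete each drawn constraint that contains a copy used more than $D$ times.

A given copy is used in a given draw with probability at most $d/m$. Condition on one draw. By Chebyshev's inequality, each of its $t$ copies is used in $D$ or more other draws with probability at most $1/(\beta^2D)$. For large $D$, the draw is therefore deleted with probability at most $\beta$.

Suppose the value was at least $1-2\beta$. Give each copy the label of its original in an optimal assignment. The expected number of draws that are unsatisfied or deleted is at most $3\beta m$. By Markov's inequality, (i) holds with probability at least $0.9$.

Suppose the value was at most $\varphi$, and fix an assignment to the copies. Giving each original variable the label of a random copy shows that each draw is satisfied with probability at most $\varphi$. Put $j=\lceil am/D\rceil$. At least $j$ draws are satisfied with probability at most
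$$\binom mj\varphi^j\le(3m\varphi/j)^j\le(3D\varphi)^j.$$
Here $3D\varphi<1$ for small $\beta$ and large $D$, because $t>\sigma$. The number of copies is at most $tm/d+n\le(m/D)(t/(1-\beta)+\beta)$, and $R\le\rho$. Summing over all assignments, (ii) fails with probability at most $\rho^{Em/D}$, where
$$E=\frac t{1-\beta}+\beta+a\bigl(\sigma-1-(1-3\beta)(t-1-\beta)\bigr)+o(1)$$
as $D\to\infty$. At $\beta=0$ the main term is $t-a(t-\sigma)=-\varepsilon t$. So for small $\beta$ and large $D$ we have $E\le-\varepsilon$, and (ii) holds with probability at least $0.9$.

An algorithm distinguishing (i) from (ii) would thus decide an NP-hard problem with bounded error. □

## 3. Graphs of bounded degree

**Theorem 1.** *Fix $\sigma>1$ and $\varepsilon>0$. Let $p$ be sufficiently large and let $k\ge p^{\sigma/(\sigma-1)}$ be an integer. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the factor $(c(\sigma)+\varepsilon)/p$ is not attainable on graphs with no $(p+1)$-claw and all degrees less than $k$. This holds even with unit weights and a given $k$-coloring.*

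**Proof.** Choose $t$ attaining the minimum in $c(\sigma)$. Apply Lemma 1 with $D=\lfloor p/t\rfloor$ and a small $\varepsilon'$ in place of $\varepsilon$.

Form the conflict graph of [5]. Its vertices are the pairs consisting of a constraint and one of its satisfying tuples. Two vertices are adjacent if they give different labels to some variable. The vertices of one constraint form a clique, so the size of a largest stable set equals the largest number of constraints that can be satisfied together.

A constraint shares variables with at most $tD\le p$ constraints, itself included. Hence every closed neighborhood is covered by at most $p$ cliques, each of size at most $M\le p^{1/(\sigma-1)}$. It follows that there is no $(p+1)$-claw and that all degrees are less than $k$. A $k$-coloring can then be found greedily.

The optimum in case (ii), divided by the optimum in case (i), is at most
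$$\frac{1+\varepsilon'}{1-\varepsilon'}\cdot\frac t{(t-\sigma)D}.$$
This is less than $(c(\sigma)+\varepsilon)/p$ for small $\varepsilon'$ and large $p$. An algorithm attaining that factor would separate the two cases. □

## 4. Set packing with bounded row sums

**Theorem 2.** *Fix $\sigma\ge2$ and $\varepsilon>0$. Let $p$ be sufficiently large and let $r\ge p^{1/(\sigma-1)}$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the factor $(c(\sigma)+\varepsilon)/p$ is not attainable for set packing with column sums at most $p$ and row sums at most $r$, even with unit weights.*

**Proof.** Repeat the preceding construction, taking for $D$ the largest prime not exceeding $p/t$. Since $D=(1-o(1))p/t$, the gap is asymptotically unchanged. It suffices to represent the conflict graph as the derived graph of a suitable matrix.

As $\sigma\ge2$, there are at most $M\le D$ labels, and we identify them with elements of $\mathbb F_D$. For each variable $v$ introduce $D^2$ rows, indexed by the plane $\mathbb F_D^2$. Number the constraints containing $v$ by distinct elements $i\in\mathbb F_D$. Following [11], represent the label $\ell$ in the $i$th constraint by a line of slope $\ell$:
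$$\{(\xi,\ \ell\xi+i+h_\ell):\xi\in\mathbb F_D\}.$$
The shifts $h_\ell$ may depend on $v$ and are chosen below.

The column of a vertex is the union of its $t$ lines, one in the plane of each of its variables. Its sum is $tD\le p$. Within a plane, lines with different labels meet, while lines with the same label and different constraints are disjoint. Two distinct tuples of one constraint differ in some label. So the derived graph is exactly the conflict graph.

It remains to bound the row sums. Fix $v$, and let $n(i,\ell)$ count the satisfying tuples of the $i$th constraint that give $v$ the label $\ell$. Put $n(i,\ell)=0$ for unused $i$. Then $\sum_\ell n(i,\ell)\le M$ for each $i$. The row $(\xi,\xi')$ has sum
$$X=\sum_\ell n(\xi'-\ell\xi-h_\ell,\ \ell).$$

Choose the shifts independently and uniformly. The terms of $X$ are independent and lie in $[0,M]$, and $\mathbf EX=D^{-1}\sum_{i,\ell}n(i,\ell)\le M$. Since $\exp z\le1+2z$ on $[0,1]$, we get $\mathbf E\exp(X/M)\le\exp2<8$. Thus
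$$\Pr(X\ge3M\ln D)\le8D^{-3}.$$
For $D>8$, some choice of shifts keeps all $D^2$ row sums below $3M\ln D$. Exhaustive search finds it in constant time. Finally, $3M\ln D\le\rho\le r$ for large $p$. □

## 5. Rounding a local relaxation

Let $G$ have vertex set $V$, with $|V|=n$, and no $(p+1)$-claw. Write $N[v]$ for the set consisting of $v$ and its neighbors. Put $N[S]=\bigcup_{v\in S}N[v]$, and $y(X)=\sum_{v\in X}y_v$ for any vector $y$.

Call a vector $x$ *feasible* if for every vertex $z$ there is a random stable set $I_z\subseteq N[z]$ with
$$\Pr(u\in I_z)=x_u\qquad\text{for all }u\in N[z].$$
Incidence vectors of stable sets are feasible, and feasibility survives the deletion of vertices. Stable subsets of $N[z]$ have at most $p$ elements, so
$$x(N[z])\le p.\tag{1}$$
For the same reason, a linear program of size $n^{O(p)}$ finds a feasible $x$ maximizing $wx=\sum w_vx_v$, together with the distributions of the sets $I_z$.

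Throughout this section fix an integer $s\ge2$ and rationals $B\ge1$ and $0<\varepsilon\le\frac18$. Assume that $w_v=b_v^2$, with $b_v$ rational and $1\le b_v\le B$. Section 6 removes this assumption. We use the following constants, which depend only on $s$, $B$ and $\varepsilon$:
$$\kappa=\frac{\varepsilon}{12s},\qquad\gamma=\frac\varepsilon{2B},\qquad\eta=\frac\varepsilon{48sB},\qquad L=\left\lceil\frac{192sB^2}\varepsilon\right\rceil,\qquad\zeta=\frac{\varepsilon\gamma2^{-L}}{48sB^2},$$
$$\delta_0=\min\left\{\frac\kappa s,\ \frac{\varepsilon(\kappa\zeta)^s}{2(s+B)^s}\right\},\qquad\lambda=8s(1-4\varepsilon),\qquad\mu=\frac{\varepsilon\gamma2^{-L}}4.$$

For a vector $y\ge0$ put $Y=y(V)$ and
$$Q(X)=\sum_{v\in X}y_v\,y(N[v]\cap X),\qquad F(y)=\sum_vb_vy_v-\tfrac12Q(V),\qquad g_v=b_v-y(N[v]).$$
The vector $g$ is the gradient of $F$. Expanding the quadratic form shows that setting $y$ to zero on a set $X$ lowers $F$ by exactly
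$$\Delta(X)=\sum_{v\in X}y_vg_v+\tfrac12Q(X).\tag{2}$$

Call $y$ *trim* if $g_v\ge0$ whenever $y_v>0$. In the next two lemmas $y$ is trim, and vertices with $y_v=0$ are discarded. Thus $y(N[v])\le b_v\le B$ for all $v$, and $Q(V)\le BY$.

Choosing a vertex $u$ forces us to give up $N[u]$. If many chosen vertices lie in $N[z]$, however, the terms of $Q$ that touch $N[z]$ are lost only once. We first show that $s$ suitable vertices $z$ leave little for $u$ to pay alone. For a tuple $\mathbf z=(z_1,\dots,z_s)$ of distinct vertices of $N[u]$, put
$$X(u,\mathbf z)=N[u]\setminus\bigl(N[z_1]\cup\dots\cup N[z_s]\bigr).$$
Let $T_u$ be the set of such tuples that satisfy
$$Q(X(u,\mathbf z))\le(1+\varepsilon)\frac{w_u}{4s},\tag{3}$$
and put $\tau_u=\sum_{\mathbf z\in T_u}y_{z_1}\cdots y_{z_s}$.

**Lemma 2.** *If $y$ is trim, $y_v\le\kappa/s$ for all $v$, and $y(N[u])\ge\frac12$, then $\tau_u\ge\kappa^s$.*

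**Proof.** Start with $X_0=N[u]$. Given $X_{i-1}$, sort the vertices $v\in N[u]$ by decreasing $y(N[v]\cap X_{i-1})$. Let $P_i$ be the shortest initial segment with $y(P_i)\ge2\kappa$, so that $y(P_i)\le3\kappa$. Choose any $z_i\in P_i$ not chosen before, and put $X_i=X_{i-1}\setminus N[z_i]$. At each stage the available choices have total $y$-value at least $\kappa$. So it suffices to show that every resulting tuple satisfies (3).

Let $m$ be the least of the numbers $y(N[z_i]\cap X_{i-1})$, attained at $i=j$. Then $y(X_s)\le b_u-sm$. By the sorting, every $v\in X_s\setminus P_j$ has $y(N[v]\cap X_s)\le m$. Therefore
$$Q(X_s)\le m(b_u-sm)+3\kappa b_u\le\frac{b_u^2}{4s}+\frac{\varepsilon b_u}{4s}.$$
Since $b_u\ge1$, this gives (3). □

**Lemma 3.** *Let $x$ be feasible and let $y\ne0$ be trim. Suppose that $\sum y_vg_v\le\eta Y$, and that $y_v\le\delta_0x_v^s$ for all $v$. Then the support of $y$ contains a stable set $S$ with*
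$$w(S)-\lambda\Delta(N[S])\ge\mu Y.$$
*A polynomial-time random trial finds such a set with probability at least $\mu Y/(LB^2n)$.*

**Proof.** Let $U$ be the set of vertices $u$ with $y(N[u])\ge\frac12$. Outside $U$ we have $g_v>\frac12$, so $y(V\setminus U)\le2\eta Y\le Y/2$. Hence
$$W:=\sum_{u\in U}w_uy_u\ge Y/2.$$
A *candidate at $u$* is a pair $(u,\mathbf z)$ with $u\in U$ and $\mathbf z\in T_u$. Lemma 2 applies to every $u\in U$ and gives
$$q_u:=\frac{\gamma y_u}{\tau_u(\zeta x_u)^s}\le\frac{\delta_0}{(\kappa\zeta)^s}\le\frac\varepsilon{2(s+B)^s}.\tag{4}$$
For $\theta\in\{2^{-1},\dots,2^{-L}\}$, consider the following experiment. All random choices are independent.

*Step 0:* Put each vertex $z$ into a set $Z$ with probability $\zeta y_z$. For each $z\in Z$ draw $I_z$.

*Step 1:* For each candidate $(u,\mathbf z)$ such that $z_i\in Z$ and $u\in I_{z_i}$ for all $i$, declare it *active* with probability $q_u$.

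*Step 2:* *Retain* each active candidate with probability $\theta$.

*Step 3:* Put $u$ into $S$ if some candidate at $u$ is retained and no other candidate at a vertex of $N[u]$ is retained.

The set $S$ is stable. A candidate $(u,\mathbf z)$ is active with probability $\gamma y_u\,y_{z_1}\cdots y_{z_s}/\tau_u$. So the expected number of active candidates at $u\in U$ is $\gamma y_u$.

*The weight of $S$.* Condition on $(u,\mathbf z)$ being retained, and consider another candidate $(u',\mathbf z')$ with $u'\in N[u]$.

Suppose first that $u'\ne u$. If the two tuples share a vertex $z$, the second candidate is not active, because the stable set $I_z$ contains $u$ and hence misses $u'$. If the tuples are disjoint, the conditioning does not affect the second candidate. The expected number of active candidates of this kind is thus at most $\gamma y(N[u])\le\varepsilon/2$.

If $u'=u$, the second candidate is active with conditional probability $q_u\prod(\zeta y_{z'_i}x_u)$, where the product is over the entries of $\mathbf z'$ that do not occur in $\mathbf z$. The sum over $\mathbf z'$ is at most $q_u(s+B)^s$, which is at most $\varepsilon/2$ by (4).

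A retained candidate therefore passes Step 3 with probability at least $1-\varepsilon$, and
$$\mathbf E\,w(S)\ge(1-\varepsilon)\theta\gamma W.\tag{5}$$

*The loss in $F$.* Each vertex lies in $N[S]$ with probability at most $\theta\gamma B$. The first term of (2), for $X=N[S]$, has expectation at most
$$\theta\gamma B\eta Y=\frac{\theta\gamma\varepsilon Y}{48s}.$$

The quantity $Q(N[S])$ is the sum of $y_vy_{v'}$ over ordered pairs $v,v'\in N[S]$ with $v'\in N[v]$. Every such pair is of at least one of three types:

(a) $v$ or $v'$ lies in $N[Z]$;

(b) at least two candidates at vertices of $N[v]\cup N[v']$ are retained;

(c) $v,v'\in X(u,\mathbf z)$ for some retained candidate $(u,\mathbf z)$.

Indeed, if (b) fails, then a single retained candidate $(u,\mathbf z)$ has $v,v'\in N[u]$. If (a) fails too, both vertices lie in $X(u,\mathbf z)$.

Type (a) contributes at most $2B\,y(N[Z])$. Its expected contribution is at most $2B^2\zeta Y\le\theta\gamma\varepsilon Y/(24s)$. By (3), the expected contribution of type (c) is at most $(1+\varepsilon)\theta\gamma W/(4s)$.

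Type (b) is controlled by the choice of $\theta$. Let $C_\theta$ be its expected contribution. For a fixed pair, let $\nu$ be the number of active candidates at vertices of $N[v]\cup N[v']$. The law of $\nu$ does not depend on $\theta$, and $\mathbf E\nu\le2\gamma B$. Given $\nu$, event (b) has probability at most $\min\{1,\nu^2\theta^2\}$. For $\nu\ge1$, summing two geometric series gives
$$\sum_\theta\frac{\min\{1,\nu^2\theta^2\}}\theta=\nu\sum_\theta\min\left\{\frac1{\nu\theta},\ \nu\theta\right\}\le4\nu.$$
Consequently $\sum_\theta C_\theta/\theta\le8\gamma B\,Q(V)\le8\gamma B^2Y$. One of the $L$ values of $\theta$ therefore satisfies
$$C_\theta\le\frac{8\theta\gamma B^2Y}L\le\frac{\theta\gamma\varepsilon Y}{24s}.$$

For this $\theta$, equation (2) and $Y\le2W$ give
$$\mathbf E\,\Delta(N[S])\le\theta\gamma\left(\frac{(1+\varepsilon)W}{8s}+\frac{\varepsilon Y}{16s}\right)\le(1+2\varepsilon)\frac{\theta\gamma W}{8s}.$$
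Together with (5), this yields
$$\mathbf E\bigl[w(S)-\lambda\Delta(N[S])\bigr]\ge\bigl(1-\varepsilon-(1-4\varepsilon)(1+2\varepsilon)\bigr)\theta\gamma W\ge\varepsilon\theta\gamma W\ge2\mu Y.$$
The quantity in square brackets never exceeds $B^2n$. So it is at least $\mu Y$ with probability at least $\mu Y/(B^2n)$. A trial consists of guessing $\theta$ uniformly and running the experiment. □

**Lemma 4.** *There is a constant $K=K(s,B,\varepsilon)\ge1$ with the following property. Suppose we are given a feasible $x$, with its distributions, such that $px_v^{s-1}\ge K$ for all $v$. Then a stable set of weight at least $(1-5\varepsilon)(4s/p)\,wx$ can be found in randomized polynomial time, with exponentially small probability of failure.*

**Proof.** Put $F_0=wx/(2p)$ and proceed as follows.

*Step 0:* Set $I=\emptyset$ and $y_v=b_vx_v/p$ for all $v$.

*Step 1:* Scan the vertices once. Whenever the current $g_v$ is negative, lower $y_v$ by $\min\{y_v,-g_v\}$. After the scan, go to Step 4 if $F(y)\le\varepsilon F_0$ or $w(I)+\lambda F(y)\ge\lambda^2F_0$.

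*Step 2:* If $\sum y_vg_v>\eta Y$, multiply $y$ by $1+\eta/B$ and go to Step 1.

*Step 3:* Find a set $S$ as in Lemma 3. Add $S$ to $I$, set $y$ to zero on $N[S]$, and go to Step 1.

*Step 4:* While $y\ne0$, add a heaviest vertex $v$ of its support to $I$ and set $y$ to zero on $N[v]$. Output $I$.

The vector $y$ always vanishes on $N[I]$, so $I$ is stable. Up to Step 4 we track the quantity $\Psi=w(I)+\lambda F(y)$. After Step 0, the inequality $b_vb_{v'}\le(w_v+w_{v'})/2$ and (1) give
$$Q(V)\le p^{-2}\sum_vw_vx_v\,x(N[v])\le wx/p.$$
Thus initially $F(y)\ge F_0$ and $\Psi\ge\lambda F_0$.

In Step 1, lowering $y_v$ by $h\le-g_v$ changes $F$ by $h(-g_v-h/2)\ge0$. No coordinate of $g$ decreases during the scan, so $y$ is trim afterwards. A multiplication in Step 2 raises $F$ by
$$\frac\eta B\sum y_vg_v-\frac{\eta^2}{2B^2}Q(V)\ge\frac{\eta^2}{2B}Y.$$
Step 3 raises $\Psi$ by at least $\mu Y$. Before either update we have $Y\ge F(y)/B>\varepsilon F_0/B$. Hence each update raises $\Psi$ by at least $\mu'\varepsilon F_0/B$, where $\mu'=\min\{\mu,\eta^2/(2B)\}$.

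Put $T=\lceil\lambda^2B/(\mu'\varepsilon)\rceil$ and $K=2^TB/\delta_0$. An update at most doubles each coordinate. During the first $T$ updates, therefore,
$$y_v\le2^TBx_v/p\le\delta_0x_v^s,$$
and Lemma 3 applies whenever it is called. After $T$ updates we would have $\Psi\ge\lambda^2F_0$, so there are no further updates. Moreover $x_v\ge x_v^{s-1}\ge1/p$, so $Y\ge\varepsilon/(2Bp^2)$ at each call. Polynomially many trials thus suffice.

Suppose Step 4 is reached with $F(y)\le\varepsilon F_0$. Then already
$$w(I)\ge\lambda(1-\varepsilon)F_0\ge(1-5\varepsilon)(4s/p)\,wx.$$
Otherwise it is reached with $\Psi\ge\lambda^2F_0$. Each vertex $v$ chosen in Step 4 lowers $\sum b_uy_u$ by at most $b_v\,y(N[v])\le w_v$. So this step adds weight at least $\sum b_uy_u\ge F(y)$, evaluated on entry. The output then weighs at least $\Psi/\lambda\ge\lambda F_0$, which again suffices. □

## 6. Graphs with a given coloring

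**Theorem 3.** *For every integer $s\ge2$ and every $\varepsilon>0$ there is $\delta>0$ such that the following holds whenever $k^{s-1}\le\delta p^s$. The factor $(4s-\varepsilon)/p$ is attainable on weighted graphs with no $(p+1)$-claw and a given $k$-coloring.*

**Proof.** It suffices to attain $(1-10\varepsilon)4s/p$ when $\varepsilon=1/h$ for an integer $h>10$. Put $H=4s/\varepsilon$ and $B=H^h$. Take $K$ from Lemma 4, and set $\delta=(\varepsilon/(4s))^{s-1}/K$. Compute a feasible $x$ maximizing $wx$, and let $\Lambda$ be its value. Then $\Lambda$ is at least the weight of an optimal stable set.

If some color class weighs at least $4s\Lambda/p$, output it. Otherwise $w(V)<4sk\Lambda/p$. The vertices with $x_v<\varepsilon p/(4sk)$ then contribute at most $\varepsilon\Lambda$ to $wx$, and we delete them. Every remaining vertex satisfies
$$px_v^{s-1}\ge\left(\frac\varepsilon{4s}\right)^{s-1}\frac{p^s}{k^{s-1}}\ge K.$$

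Round the weights down to integer powers of $(1+\varepsilon)^2$, and from now on let $w$ denote the rounded weights. Give $v$ the *level* $\lfloor\log_Hw_v\rfloor$. Among the residue classes of levels modulo $h$, delete the one that contributes least to $wx$. The remaining value of $wx$ is at least $(1-4\varepsilon)\Lambda$.

The deleted levels separate the remaining vertices into groups. Weights within a group differ by a factor less than $B$. Weights in different groups differ by a factor greater than $H$. After division by its least weight, each group satisfies the assumptions of Section 5.

Treat the groups from heaviest to lightest. In each group, first delete the neighbors of the vertices already chosen, and then apply Lemma 4. Let $S$ be the union of the sets found, which is stable. By (1), a chosen vertex $u$ removes at most $pw_u/H$ from the value $wx$ of the later groups. Hence
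$$w(S)\ge(1-5\varepsilon)\frac{4s}p\left((1-4\varepsilon)\Lambda-\frac pHw(S)\right)\ge(1-9\varepsilon)\frac{4s}p\Lambda-\varepsilon w(S).$$
It follows that $w(S)\ge(1-10\varepsilon)4s\Lambda/p$. □

As in [8], the coloring can be supplied by other hypotheses.

**Corollary 3A.** *Let $s$, $\varepsilon$ and $\delta$ be as in Theorem 3. The factor $(4s-\varepsilon)/p$ is attainable in each of the following settings:*

(i) *weighted graphs with no $(p+1)$-claw in which every subgraph has a vertex of degree less than $k$, where $k^{s-1}\le\delta p^s$;*

(ii) *unit-weight graphs with no $(p+1)$-claw and average degree at most $k-1$, where $k^{s-1}\le\delta p^s$;*

(iii) *weighted set packing with column sums at most $p$ and row sums at most $r$, where $r^{s-1}\le\delta p$.*

**Proof.** In (i), repeatedly remove a vertex of least degree and then color greedily in reverse order. This uses at most $k$ colors. For (ii), the proof of Theorem 3 uses the coloring only to obtain a stable set of weight at least $w(V)/k$. The minimum degree heuristic provides one [8, Section 5]. In (iii), all degrees in the derived graph are less than $pr$, so (i) applies with $k=pr$. □

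The two halves of the paper now meet.

**Corollary 3B.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$ and fix an integer $s\ge2$. Let $f(p)\to\infty$ with $f(p)=p^{o(1)}$. As $p\to\infty$, the supremum of the attainable factors is $(4s+o(1))/p$ for each of the following problems, with either arbitrary or unit weights:*

(i) *the stable set problem in graphs with no $(p+1)$-claw and degrees at most $p^{s/(s-1)}/f(p)$;*

(ii) *set packing with column sums at most $p$ and row sums at most $p^{1/(s-1)}/f(p)$.*

**Proof.** Since $f(p)\to\infty$, Corollary 3A applies for each fixed $\varepsilon$ once $p$ is large. Since $f(p)=p^{o(1)}$, Theorems 1 and 2 apply for each fixed $\sigma>s$ once $p$ is large. Taking $t=2s$ gives $c(\sigma)\le4s^2/(2s-\sigma)$ for $s<\sigma<2s$. This bound tends to $4s$ as $\sigma$ decreases to $s$. □

At other degree bounds a gap remains. For fixed real $\sigma>2$, consider degrees at most $p^{\sigma/(\sigma-1)}$, or row sums at most $p^{1/(\sigma-1)}$. Corollary 3A applies with $s=\lceil\sigma\rceil-1$. Under the same complexity assumption, the best factor therefore lies between $(4\lceil\sigma\rceil-4-o(1))/p$ and $(c(\sigma)+o(1))/p$. These two constants differ by at most $9/2$, and their ratio tends to 1 as $\sigma$ grows. We have not determined the exact constant in this range.
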